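# Stability and spectra of sparsest dual frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic frame in dimension $n$ has no dual with fewer than $n^2$ non-zero entries. We show that attaining this minimum typically costs only a constant factor in stability. Perturb any suitably normalized real or complex frame of $m\ge(1+\delta)n$ vectors by a fixed, arbitrarily small amount of Gaussian noise. With high probability, the result has a dual with exactly $n^2$ non-zero entries and frame bounds independent of $n$ and $m$. If the redundancy exceeds a constant, then any spectrum lying between a constant and $n$ can be prescribed for such a dual, up to a factor $1\pm\varepsilon$. In particular, a sparsest dual can be nearly tight.

## 1. Introduction

A frame of $m$ vectors in an $n$-dimensional space encodes a signal by $m$ inner products, and a dual frame decodes it. A redundant frame has many duals, and two quantities guide the choice among them. The number of non-zero entries of the dual determines the cost of decoding, and its spectrum determines the sensitivity to noise.

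Krahmer, Kutyniok and Lemvig [9] analyzed these quantities separately. They showed that every frame has a dual with at most $n^2$ non-zero entries, and that almost every frame has no sparser one. They also described all spectra of duals; see [13] for related work. For $m\ge 2n$, every sufficiently large spectrum occurs, and so there are tight duals.

This paper asks whether minimal sparsity and a good spectrum can be had together. There is little room for this, since a generic frame has only finitely many sparsest duals, and each of their rows solves a square linear system. Nevertheless, the answer is positive for most frames near any given frame, in the sense of smoothed analysis [15]. Theorem 3.1 gives a sparsest dual with dimension-free frame bounds for any fixed redundancy above one. Theorem 4.1 shows that, for larger constant redundancy, the freedom to choose the spectrum survives approximately among the sparsest duals.

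The closest earlier result is due to Dokmanić and Gribonval [4]. For real matrices with independent centered Gaussian entries, they determine the Frobenius norm of the $\ell_1$-minimal dual, a construction also studied in [11]. This controls the average squared singular value. We control every singular value and allow an arbitrary center. We also cover complex frames, for which $\ell_1$-minimizers need not be sparsest.

Another line of work selects a subframe and uses its canonical dual [2, 6, 8, 10]. Its dimension-free guarantees require $(1+c)n$ vectors, hence $(1+c)n^2$ entries. Example 1 shows that no such method can give dimension-free bounds at $n^2$.

Our construction grows a separate support for each row. It uses stagewise thresholding as in [5], fresh batches of randomness as in the golfing scheme [7], and unbiased rounding as in [1]. The main point is to alternate thresholding, which shrinks the individual residuals, with rounding, which shrinks the operator norm of the residual matrix. Together they make the residuals decay faster than the conditioning of the supports deteriorates.

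Section 2 introduces the model, three limiting examples and our tools. Section 3 treats stability, and Section 4 treats prescribed spectra.

## 2. Setup and first observations

### 2.1. Perturbed frames and their duals

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A *frame* is a matrix $\Phi\in\mathbb K^{n\times m}$ of rank $n$, with columns $\phi_i$. A *dual* is a matrix $\Psi$ with $\Phi\Psi^*=I_n$. Its optimal frame bounds are the extreme eigenvalues of $\Psi\Psi^*$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of non-zero entries. Further, $\Phi_I$ is a column submatrix, $\Phi_I^\dagger$ is its pseudoinverse, $[x_j]$ is the matrix with columns $x_j$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb K^n$. Standard Gaussians satisfy $\mathbb E|g|^2=1$ and are circularly symmetric when $\mathbb K=\mathbb C$.

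**Definition 2.1.** Let $0<\sigma\le1$. A *$\sigma$-perturbed frame* is a random matrix
$$\Phi=F+\sigma n^{-1/2}G\in\mathbb K^{n\times m},$$
where $F=[f_i]$ is deterministic, $\|F\|^2\le m/n$, and $G$ has independent standard Gaussian entries.

For instance, $F$ may be zero or any unit norm tight frame. Each vector is moved by about $\sigma$. By [9, Section 3.2], almost surely every row of every dual of $\Phi$ has at least $n$ non-zero entries. The sparsest duals are then those with exactly $n$ non-zero entries in each row.

### 2.2. Three obstructions

**Example 1 (inverting a basis is unstable).** Let $\Phi=n^{-1/2}G$ and $|I|=n$. The density of $W=G_IG_I^*$ is proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$ in the real case and to $e^{-\operatorname{tr}W}$ in the complex case. Substituting $W=W'+xI_n$ gives $\mathbb P(W\succeq xI_n)\le e^{-nx/2}$.

Take $x=4\log(em/n)$ and a union bound over $I$. With probability at least $1-e^{-n}$, every dual with only $n$ non-zero vectors has upper frame bound at least $n/(4\log(em/n))$.

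**Example 2 (genericity is not enough).** Let $n+1$ be a power of two. Delete the constant row from an orthogonal Hadamard matrix of that order. Multiplying on the left by a generic rotation near the identity gives a matrix $U$ in which each row has distinct entries of modulus at least $1/(2\sqrt{n+1})$.

The frame $[U\ U]$ is tight and has equal norms. Every dual $\Psi=[\Psi_1\ \Psi_2]$ satisfies
$$\Psi_1+\Psi_2=U+(n+1)^{-1/2}\tau\mathbf 1^T$$
for some $\tau\in\mathbb K^n$. Each row of this matrix has at most one zero. If $\|\Psi\|_0\le n^2$, each row has one, so $|\tau_j|\ge1/2$ for all $j$ and $\|\Psi\|^2\ge n/8$. By compactness, the bound $n/9$ holds throughout a neighborhood of $[U\ U]$.

**Example 3 (exact tightness is impossible).** Let $n\ge2$ and $|I|=|I'|=n$. The function $\|\Phi_I^{-1}e_1\|^2-\|\Phi_{I'}^{-1}e_2\|^2$ is rational in the real coordinates of $\Phi$. It is not identically zero, because rescaling the first row of $\Phi$ changes only the first term. Hence almost every frame has no tight sparsest dual.

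### 2.3. Tools

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every fixed $A$. Our bounds are uniform, so we may intersect polynomially many such events. We use Gaussian concentration, the standard bounds for Gaussian singular values, and the inequalities of Hoeffding, Bernstein and Hanson–Wright; see [16].

Put $q=\log^2n$ and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. We also use the following results.

**(T1)** [14, Theorem 2.2]. Let $\mathcal F$ be an integrable, locally Lipschitz, matrix-valued function of a standard Gaussian matrix $G$, and let $G'$ be an independent copy of $G$. Then
$$\|\mathcal F(G)-\mathbb E\mathcal F(G)\|_{L^q}\le\tfrac\pi2\|d\mathcal F(G)G'\|_{L^q}.$$

**(T2)** Let $Z$ be a centered, jointly Gaussian matrix with at most $d$ rows and columns. Put
$$s^2=\max(\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|),\qquad v^2=\sup_{\|M\|_F=1}\mathbb E|\operatorname{tr}M^*Z|^2.$$
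Then $\mathbb E\|Z\|\le C(s+v\log^{3/2}(2d))$ with $C$ absolute. This is [3, Theorem 1.2] for the Hermitian dilation, whose free model has norm at most $2s$, followed by the arithmetic-geometric mean inequality.

**(T3)** [12, Corollary 1.5]. If $\sum_i u_iu_i^*\preceq I$ and $\|u_i\|^2\le\eta$, the vectors can be partitioned into $r$ classes whose frame operators have norm at most $(r^{-1/2}+\eta^{1/2})^2$.

**(T4)** [12, Theorem 6.1]. For each $\eta>0$ there is an $r$ such that the indices of any Hermitian matrix $H$ with zero diagonal can be partitioned into $r$ classes whose principal submatrices have norm at most $\eta\|H\|$.

**Lemma 2.1.** *Let $\Gamma$ be standard Gaussian. Let $W=[w_j]$ and $B_j$ be deterministic, with $\|B_j\|\le\beta_1$ and $\|B_j\|_F\le\beta_2$. If all dimensions are at most $3n$, then, with $C$ absolute,*
$$\big\|[B_j\Gamma w_j]\big\|_{L^q}\le C\big(\beta_2\|W\|+\beta_1\|W\|_F+\beta_1\|W\|\log^2n\big).$$

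*Proof.* Call the matrix $Z$. Then $\mathbb EZZ^*=\sum_j\|w_j\|^2B_jB_j^*$ has norm at most $\beta_1^2\|W\|_F^2$. The matrix $\mathbb EZ^*Z$ is the entrywise product of $W^*W$ with the Gram matrix $(\operatorname{tr}B_i^*B_j)$. By Schur's inequality its norm is at most $\beta_2^2\|W\|^2$. For $M=[m_j]$,
$$\mathbb E|\operatorname{tr}M^*Z|^2=\big\|W[B_j^*m_j]^*\big\|_F^2\le\beta_1^2\|W\|^2\|M\|_F^2 .$$
Now apply (T2) and the concentration bound $\|Z\|_{L^q}\le\mathbb E\|Z\|+Cv\sqrt q$. ∎

**Lemma 2.2.** *If $\|F\|^2\le m/n$ and $m\ge12n$, then $F$ has at least $m/(12n)$ disjoint blocks of $3n$ columns, each of norm at most $7$.*

*Proof.* Since $\|F\|_F^2\le m$, at least $m/2$ columns satisfy $\|f_i\|^2\le2$. Apply (T3) to these columns, scaled by $\sqrt{n/m}$, with $r=\lfloor m/(12n)\rfloor$. Each class gives a submatrix of $F$ of norm at most $\sqrt{24}+\sqrt2<7$. Cutting the classes into blocks leaves at most $3nr\le m/4$ columns over. ∎

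## 3. Stability of sparsest duals

This section proves the following result.

**Theorem 3.1.** *For all $\sigma,\delta\in(0,1]$ there are constants $B$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\ge(1+\delta)n$, and let $\Phi\in\mathbb K^{n\times m}$ be a $\sigma$-perturbed frame. With probability at least $1-1/n$, it has a sparsest dual $\Psi$ with*
$$\|\Psi\|_0=n^2,\qquad B^{-1}I_n\preceq\Psi\Psi^*\preceq BI_n .$$

If $m/n$ is bounded, then w.o.p. $\|\Phi\|$ is bounded. Every singular value of $\Psi$ is then within a constant factor of the corresponding singular value of the canonical dual, which is the smallest possible.

For $m\ge12n$ we keep one block from Lemma 2.2, and otherwise we keep any $\min(m,3n)$ columns. After dividing $\Phi$ by $7$ and renaming $\sigma$, we may assume for the rest of this section that
$$m\le3n,\qquad\|F\|\le1. \tag{3.1}$$
Then $\|\Phi\|\le4$ w.o.p. From now on, $C$ denotes constants depending only on $\sigma$ and $\delta$, and $n$ is large in terms of all fixed parameters.

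### 3.1. Partial solutions

We solve at most $n$ systems $\Phi x_j=b_j$ together, exposing the columns of $\Phi$ gradually. The unexposed columns form the *pool*. Every choice depends only on $F$, the exposed columns and auxiliary randomness. Conditionally on the past, the pool columns of $G$ are therefore independent standard Gaussian vectors.

**Definition 3.1.** A *state of deficiency $k$* consists, for each $j$, of a target $b_j$, a set $I_j$ of $n-k$ exposed indices, an exposed *spare index* $i_j\notin I_j$, and a vector $x_j$ supported on $I_j\cup\{i_j\}$. We put
$$r_j=b_j-\Phi x_j,\qquad V_j=\operatorname{ran}\Phi_{I_j}+\mathbb Kr_j,$$
and let $P_j$ be the orthogonal projection onto $(\operatorname{ran}\Phi_{I_j})^\perp$. We require that $\Phi_{I_j}$ be injective and that $P_jr_j\ne0$.

Write $X=[x_j]$, $R=[r_j]$ and $|R|=\max_j\|r_j\|\le\|R\|$. We measure a state by
$$h_j=\Big(1+\frac{\|\Phi_{I_j}^\dagger\|_F^2}{n}\Big)^{1/2},\qquad
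\alpha=\max_j\frac{h_j\|r_j\|}{\|P_jr_j\|},\qquad
\mathcal C=\alpha\Big(\frac nk\Big)^3\|R\|.$$
We call $\mathcal C$ its *cost*. It will bound the distance from $X$ to an exact sparse solution. New entries are produced by a scalar rule of the following kind.

**Definition 3.2.** A *selector with parameters $(p,t,L)$*, where $0<p\le1/4$ and $t\ge1$, is a pair of random variables $a$ and $z=\eta(a)+\zeta$. Here $a$ is standard Gaussian, $\eta$ is odd and $L$-Lipschitz, and $\zeta$ is bounded with $\mathbb E[\zeta\mid a]=0$. We require
$$\mathbb E\,\bar az=1,\qquad\mathbb P(z\ne0)\le p,\qquad\mathbb E|z|^2\le\frac8{t^2p},\qquad\mathbb E|a|^2\mathbf 1_{z\ne0}\le8t^2p .$$

We need two selectors.

*Thresholding.* For $t\ge2$, put $p=\mathbb P(|a|>t)$, $\xi=(|a|-t)_+$ and
$$z=\frac{\xi\,a/|a|}{\mathbb E|a|\xi}.$$
Integration by parts gives $\mathbb E|a|\xi\ge p/2$. Also $\mathbb P(\xi>x)\le pe^{-tx}$, so $\mathbb E\xi^2\le2p/t^2$. Thus this is a selector with parameters $(p,t,2/p)$ and $\zeta=0$.

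*Rounding.* For any $p\le1/4$, put $\pi(a)=\min(1,p|a|)$. Let $z=a/\pi(a)$ with probability $\pi(a)$, and $z=0$ otherwise. Then $\eta(a)=a$ and $|\zeta|\le1/p$. Moreover, $\mathbb E|z|^2\le1+1/p$ and $\mathbb E|a|^2\mathbf 1_{z\ne0}\le2p$. This is a selector with parameters $(p,1,1)$.

### 3.2. One step of the construction

It is essential that $C$ in the next lemma does not depend on the selector. Constants denoted by $D$ may depend on it.

**Lemma 3.2.** *Fix a selector with parameters $(p,t,L)$. Consider a state with $n^{2/3}\le k\le p\delta n/2$ and a pool of at least $\delta n/2$ columns. By exposing at most $k/p$ further columns, we obtain w.o.p. a state of deficiency $k-\lfloor k/10\rfloor$. It has the same targets, spare indices and spare entries $x_j(i_j)$, and satisfies, for all $j$:*

1. $\|r_j'\|\le (C/t)\|r_j\|$;
2. $\|R'\|\le CL\sqrt p\,\|R\|+D(n/k)|R|$;
3. $\|X'-X\|\le D\alpha(n/k)^2\|R\|$;
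4. $\alpha'\le C\alpha$ *and* $\|P_j'r_j'\|\ge\|P_jr_j\|/(Ct)$;
5. $\operatorname{dist}(\phi_{i_j},V_j')\ge\operatorname{dist}(\phi_{i_j},V_j)/C$*, and* $\operatorname{dist}(e_i,V_j')\ge\sqrt{k/n}\,\operatorname{dist}(e_i,V_j)/C$ *for all $i$.*

*Proof.* Put $\gamma=\sqrt{k/n}$, $s=\lfloor k/10\rfloor$ and $N=\lceil s/(2p)\rceil$. Then $N\ge2s$ and $k/25\le pN\le k/2$.

**Step 1: the update.** Let $T_j$ be the pseudoinverse of $\Phi_{I_j}$ truncated to the singular values that are at least $\gamma/\alpha$, viewed as a map into $\mathbb K^m$. Since $\|\Phi_{I_j}^\dagger\|_F^2\le n\alpha^2$, at most $k$ singular values are omitted. Hence $\Pi_j=I_n-\Phi T_j$ is an orthogonal projection of rank at most $2k$.

Put $u_j=r_j/\|r_j\|$ and $\hat u_j=P_ju_j/\|P_ju_j\|$. Let $\hat w_j$ be the normalized component of $\phi_{i_j}$ orthogonal to $V_j$, or zero if that component vanishes. Call a pool index $i$ *light for $j$* if
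$$\|Af_i\|^2\le\frac{32}{\delta n}\|A\|_F^2\qquad\text{for }A=\Pi_j,\ \Phi_{I_j}^\dagger,\ \hat u_j^*,\ \hat w_j^* .$$
Since $\sum_i\|Af_i\|^2\le\|A\|_F^2$, at least three quarters of the pool is light for each $j$. By Hoeffding's inequality for sampling without replacement, some set $J$ of $2N$ pool indices contains, for every $j$, a set $J_j$ of $N$ indices light for $j$. Fix these sets, and then expose $J$. From now on $G$ means $G_J$.

Each of the two families $A_j=\Pi_j$ and $A_j=(\gamma/\alpha)T_j$ is independent of $G$ and satisfies
$$\|A_j\|\le1,\qquad\|A_j\|_F^2\le2k,\qquad\|A_jF_{J_j}\|_F^2\le CkN/n. \tag{3.2}$$

Apply the selector to each coordinate of $a_j=G_{J_j}^*u_j$, using independent auxiliary randomness, to get $z_j$. We extend vectors by zero where needed. Define
$$y_j=\frac{\sqrt n\,\|r_j\|}{\sigma N}z_j,\qquad d_j=r_j-\Phi y_j,\qquad x_j'=x_j+y_j+T_jd_j .$$
Then $r_j'=\Pi_jd_j$.

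W.o.p. $z_j$ has at most $s$ non-zero entries. Enlarge its support to a set $S_j$ of size $s$, using indices among the first $s$ of $J_j$, and put $I_j'=I_j\cup S_j$. Bernstein's inequality gives, w.o.p.,
$$\Big|\frac{a_j^*z_j}{N}-1\Big|\le\frac1t,\qquad\|z_j\|^2\le\frac{16N}{t^2p},\qquad\|(a_j)_{S_j}\|^2\le Ct^2k. \tag{3.3}$$

**Step 2: individual residuals.** Drop the index $j$. Write $G_{J_j}=ua^*+Z$, where $Z$ has independent standard Gaussian columns in $u^\perp$ and is independent of $(a,z)$. Then
$$d=\Big(1-\frac{a^*z}N\Big)r-\frac{\|r\|}N\Big(Zz+\frac{\sqrt n}\sigma F_{J_j}z\Big).$$
Conditionally on $z$, we have $\|\Pi Zz\|\le C\sqrt k\|z\|$ w.o.p.

The coordinates of $z$ are independent, centered and subgaussian. Apply the Hanson–Wright inequality to their real and imaginary parts. By (3.2),
$$\|\Pi F_{J_j}z\|^2\le\frac{CkN}{nt^2p}$$
except with probability $O(e^{-kN/(Dn)})$. This is negligible because $k\ge n^{2/3}$. With (3.3) we obtain
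$$\|\Pi d\|\le\frac{\|r\|}t\Big(1+C\sqrt{\frac k{pN}}\Big),$$
which proves (1).

**Step 3: operator norms.** We claim that every family satisfying (3.2) obeys, w.o.p.,
$$\big\|[A_jd_j]\big\|\le CL\sqrt p\,\|R\|+D(n/k)|R|. \tag{3.4}$$

Split $z_j=\eta(a_j)+\zeta_j$. Given $G$, all entries of all $\zeta_j$ are independent, centered and bounded. Hoeffding's inequality and nets of the two unit spheres therefore give, w.o.p.,
$$\big\|[\,\|r_j\|B_j\zeta_j]\big\|\le D\sqrt n\,|R| \tag{3.5}$$
whenever the $B_j$ are determined by $G$ and have norm at most $4$. Taking $B_j=A_j\Phi_J$ shows that the $\zeta_j$ contribute at most $D(n/k)|R|$ to (3.4).

For the remaining part, put $w_j=\|r_j\|\eta(a_j)$, $W=[w_j]$ and
$$\mathcal F(G)=\frac{\sqrt n}{\sigma N}[A_j\Phi_Jw_j].$$
Since $\eta$ is odd and $\mathbb E\,\bar a\eta(a)=1$, we have $\mathbb EW=0$ and $\mathbb E\mathcal F=[A_jr_j]$. In the real case, the derivatives are
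$$dW\,G'=[E_jG'^*r_j],\qquad
d\mathcal F\,G'=\frac1N[A_jG'w_j]+\frac{\sqrt n}{\sigma N}[A_j\Phi_JE_jG'^*r_j], \tag{3.6}$$
where $E_j$ is diagonal, supported on $J_j$, and of norm at most $L$. In the complex case, each term containing $G'^*r_j$ has a companion of the same form containing $G'^T\bar r_j$. The same estimates apply to it.

We use Lemma 2.1 conditionally on $G$. Its logarithmic term is absorbed each time, since $\log^2n\le\sqrt{kN/n}\le\min(\sqrt k,\sqrt N)$. First, (T1) gives
$$\|W\|_{L^q}\le CL\big(\sqrt N\|R\|+\sqrt n|R|\big). \tag{3.7}$$
By Gaussian concentration, (3.2) and $n^{1/q}\le e$, the variables
$$\|W\|_F,\qquad\|\Phi_J\|,\qquad\max_j\|A_j\Phi_{J_j}\|_F$$
have $L^q$-norms at most $CL\sqrt{nN}|R|$, $C$ and $C\sqrt{kN/n}$, respectively. The two terms of $d\mathcal F\,G'$ in (3.6) thus have $L^q$-norms at most
$$\frac CN\Big(\sqrt k\,\|W\|_{L^q}+L\sqrt{nN}|R|\Big)
\quad\text{and}\quad
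\frac{CL\sqrt n}N\Big(\sqrt{\frac{kN}n}\,\|R\|+\sqrt n|R|\Big).$$
Both are at most $CL\sqrt{k/N}\|R\|+D(n/k)|R|$. Since $k/N\le25p$, (T1) and Markov's inequality prove (3.4).

Taking $A_j=\Pi_j$ gives (2). Estimates (3.5) and (3.7) give $\|[y_j]\|\le D(n/k)\|R\|$ w.o.p. Together with (3.4) for $A_j=(\gamma/\alpha)T_j$, this gives (3).

**Step 4: conditioning.** Drop $j$ again and condition on $(a,z)$, which fixes $S$. Write
$$\Phi_S=M+uv^*,\qquad M=F_S+\sigma n^{-1/2}Z_S,\qquad v=\sigma n^{-1/2}a_S .$$
By (3.3), lightness and Gaussian concentration, w.o.p.
$$\|v\|\le Ct\gamma,\qquad\|M^*\hat u\|+\|M^*\hat w\|\le C\gamma,\qquad\|\Phi_I^\dagger M\|_F\le C\gamma\|\Phi_I^\dagger\|_F. \tag{3.8}$$
For the last bound, use $\|Z_S^*x\|^2\le2s$ for each right singular vector $x$ of $\Phi_I^\dagger$.

Let $w$ be the spare column or one of $e_1,\dots,e_n$. Let $H$ be the orthogonal complement of $V+\mathbb Kw+\operatorname{ran}F_S$. It lies in $\operatorname{ran}P$ and has dimension at least $k-s-2$. The projection of $\Phi_S$ onto $H$ is $\sigma n^{-1/2}$ times a standard Gaussian matrix. Since $s\le k/10$, w.o.p.
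$$\|P\Phi_Sc\|\ge\|P_H\Phi_Sc\|\ge\gamma\|c\|/C\qquad\text{for all }c. \tag{3.9}$$
In particular, $\Phi_{I'}$ is injective.

Put $\theta=\|Pu\|$ and $\mu=\min(t,1/\theta)\ge1$. We have
$$\hat u^*\Phi_Sc=\hat u^*Mc+\theta v^*c. \tag{3.10}$$
By (3.8) and (3.9), this implies $\theta|v^*c|\le C\|P\Phi_Sc\|$. The same two estimates directly give $|v^*c|\le Ct\|P\Phi_Sc\|$. Thus $Q=(P\Phi_S)^\dagger$ satisfies
$$\|Q\|\le C/\gamma,\qquad\|v^*Q\|\le C\mu .$$
Insert these bounds and (3.8) into the block identity
$$\|\Phi_{I'}^\dagger\|_F^2=\|\Phi_I^\dagger\|_F^2+\|\Phi_I^\dagger(M+uv^*)Q\|_F^2+\|Q\|_F^2 .$$
The result is
$$h'\le C\mu h. \tag{3.11}$$

Next, $r-r'\in\operatorname{ran}\Phi_{I'}$. Hence $\|P'r'\|=\|r\|\Delta$, where $\Delta=\min_c\|Pu-P\Phi_Sc\|$. For a minimizing $c$, projecting onto $H$ gives $\gamma\|c\|\le C\Delta$. Pairing with $\hat u$ and using (3.10) gives
$$\Delta\ge\theta-C\gamma(1+t\theta)\|c\|\ge\theta-C(1+t\theta)\Delta .$$
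Since $1+t\theta\le2t/\mu$, we get
$$\|P'r'\|\ge\frac{\theta\mu}{Ct}\|r\|. \tag{3.12}$$
When (1), (3.11) and (3.12) are combined, both $t$ and $\mu$ cancel:
$$\frac{h'\|r'\|}{\|P'r'\|}\le\frac{Ch}\theta\le C\alpha .$$
Together with (3.12), this proves (4).

Finally, $V'=V+\operatorname{ran}\Phi_S$. Assertion (5) is trivial if $w\in V$. Otherwise, let $\tilde w$ be the normalized component of $w$ orthogonal to $V$, and write
$$\Delta=\frac{\operatorname{dist}(w,V')}{\operatorname{dist}(w,V)}=\|\tilde w-\Phi_Sc-v_0\|,\qquad v_0\in V.$$
As before, $\gamma\|c\|\le C\Delta$ and $\Delta\ge1-\|\Phi_S^*\tilde w\|\|c\|$. The bound $\|\Phi_S\|\le4$ gives $\Delta\ge\gamma/C$. For the spare column, $\tilde w=\hat w$ is orthogonal to $u$. Then (3.8) gives $\|\Phi_S^*\tilde w\|\le C\gamma$, and so $\Delta\ge1/C$. ∎

### 3.3. From partial to exact solutions

Let $C_1\ge2$ be a valid constant $C$ in Lemma 3.2. Put
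$$t=4e^{10}C_1^6,\qquad\beta=C_1^2/t,\qquad\text{so that}\quad4C_1^4\beta=e^{-10}.$$
Let $(p_1,t,L_1)$ be the parameters of the thresholding selector at level $t$. Choose a rounding selector with $p_2\le p_1$ so small that $C_1^2L_1\sqrt{p_2}\le\beta$. Finally, put $\kappa=p_2\delta/40$.

A *round* is a thresholding step followed by a rounding step. Both selectors are now fixed, so the constants $D$ depend only on $\sigma$ and $\delta$.

**Proposition 3.3.** *There is a constant $K=K(\sigma,\delta)$ with the following properties. Consider a state of cost $\mathcal C$ with $n^{9/10}\le k\le\kappa n$ and a pool of at least $\delta n$ columns.*

*(a) W.o.p. we can perform any number $l\le\lceil\log n\rceil$ of rounds, exposing at most $\delta n/2$ columns. The resulting state satisfies*
$$k_l\ge(4/5)^lk,\qquad\|X_l-X\|\le K\mathcal C,\qquad\mathcal C_l\le K(n/k)e^{-10l}\mathcal C .$$

*(b) Suppose also that $\|\phi_{i_j}\|\le4$ and $\operatorname{dist}(\phi_{i_j},V_j)\ge1/n$ for all $j$. With probability at least $1-n^{-2}$, there is a matrix $\widetilde X$ with at most $n$ non-zero entries per column such that*
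$$\Phi\widetilde X=[b_j],\qquad\|\widetilde X-X\|\le K\mathcal C .$$

*Proof.* (a) Each step multiplies the deficiency by a factor between $9/10$ and $19/20$. Hence $k_l\ge(4/5)^lk\ge n^{2/3}$, and at most $20k/p_2\le\delta n/2$ columns are exposed. So Lemma 3.2 applies throughout. It gives
$$\alpha_l\le C_1^{2l}\alpha,\qquad|R_l|\le\beta^l\|R\|,\qquad\|R_{l+1}\|\le\beta\|R_l\|+D\frac nk\Big(\frac{5\beta}4\Big)^l\|R\| .$$
It follows that $\|R_l\|\le D(n/k)(2\beta)^l\|R\|$. A bound of the same form holds in the middle of the next round. Since $(5/4)^3<2$, we obtain
$$\|X_{l+1}-X_l\|\le D(4C_1^2\beta)^l\mathcal C,\qquad\mathcal C_l\le D(n/k)(4C_1^2\beta)^l\mathcal C .$$
As $4C_1^2\beta\le e^{-10}$, this proves (a).

(b) Perform $l=\lceil\log n\rceil$ rounds. By Lemma 3.2(5), each spare column then has distance at least $C_1^{-2l}/n$ from $\operatorname{ran}\Phi_{I_j}$. Add it to $I_j$, and then add $k_l-1$ fresh columns, obtaining a set $\widetilde I_j$ of size $n$.

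Project the fresh columns onto the orthogonal complement of $\operatorname{ran}\Phi_{I_j\cup\{i_j\}}$. The probability that a given projected column lies within $n^{-5}$ of the span of the others is at most $n^{-9/2}/\sigma$. Except with probability $n^{-5/2}/\sigma$, the projected square matrices therefore have inverses of norm at most $n^{11/2}$, for all $j$.

Apply twice the block estimate
$$\|\Phi_{I\cup S}^\dagger\|\le\|\Phi_I^\dagger\|+\big(1+\|\Phi_I^\dagger\|\|\Phi_S\|\big)\|(P\Phi_S)^\dagger\|,$$
where $P$ projects onto $(\operatorname{ran}\Phi_I)^\perp$. Starting from $\|\Phi_{I_j}^\dagger\|\le\sqrt n\,\alpha_l$, this yields $\|\Phi_{\widetilde I_j}^{-1}\|\le Cn^7C_1^{4l}\alpha$.

Adding $\Phi_{\widetilde I_j}^{-1}r_j$ to the current $x_j$ solves the $j$th system exactly. This correction has norm at most
$$Cn^7(C_1^4\beta)^l\alpha\|R\|\le Cn^{-3}\mathcal C.$$
So the matrix of corrections has norm at most $\mathcal C$. ∎

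It remains to find an initial state of bounded cost.

**Lemma 3.4.** *There is $c_0=c_0(\sigma,\delta)>0$ such that, for any fixed unit vector $e$ and any fixed set $I$ with $|I|\le(1-\kappa/2)n$, the smallest singular value of $[e\ \ \Phi_I]$ is w.o.p. at least $c_0$.*

*Proof.* Let $Q$ project onto $e^\perp$, and put $d=\dim_{\mathbb R}\mathbb K$. For a fixed unit vector $c$, bounding the Gaussian density gives
$$\mathbb P(\|Q\Phi_Ic\|\le2\tau)\le(C\tau)^{d(n-1)}.$$
The unit sphere has a $\tau/4$-net of size at most $(12/\tau)^{d|I|}$. For a small constant $\tau$, the union bound is exponentially small. Since $\|\Phi_I\|\le4$ w.o.p., we get $\|Q\Phi_Ic\|\ge\tau\|c\|$ for all $c$. Hence, for all scalars $x$,
$$\|xe+\Phi_Ic\|\ge\max(\tau\|c\|,\ |x|-4\|c\|),$$
which proves the claim. ∎

*Proof of Theorem 3.1.* Take $k=\lfloor\kappa n\rfloor$. For $j=1,\dots,n$, put
$$b_j=e_j,\qquad x_j=0,\qquad I_j=\{1,\dots,n-k\},\qquad i_j=n-k+1 .$$
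By Lemma 3.4, w.o.p. the numbers $h_j$ are bounded, while $\|P_je_j\|$ and $\operatorname{dist}(\phi_{i_j},V_j)$ are at least $c_0$. Since $R=I_n$, the cost is bounded in terms of $\sigma$ and $\delta$.

Proposition 3.3(b) now gives a dual $\Psi=\widetilde X^*$ of bounded norm, with at most $n$ non-zero entries in each row. It is almost surely a sparsest dual. Its lower frame bound follows from $\|x\|=\|\Phi\Psi^*x\|\le4\|\Psi^*x\|$. ∎

## 4. Spectra of sparsest duals

In [9], the spectrum of a dual is prescribed by adding orthogonal kernel vectors to the canonical dual. This generally destroys sparsity. We instead construct sparse, nearly orthonormal vectors that are almost in the kernel, and then correct them slightly to obtain an exact dual.

**Theorem 4.1.** *For all $\sigma,\varepsilon\in(0,1]$ there are constants $\rho$, $\lambda_0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\ge\rho n$, and let $\Phi\in\mathbb K^{n\times m}$ be a $\sigma$-perturbed frame. Fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_0\le\lambda_j\le n$. With probability at least $1-1/n$, the frame $\Phi$ has a sparsest dual $\Psi$ with*
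$$\|\Psi\|_0=n^2,\qquad(1-\varepsilon)\Lambda\preceq\Psi\Psi^*\preceq(1+\varepsilon)\Lambda .$$
*In particular, the ordered eigenvalues of $\Psi\Psi^*$ agree with those of $\Lambda$ up to factors $1\pm\varepsilon$.*

*Proof.* Divide $\Phi$ by $7$ and multiply $\Lambda$ by $49$, so that now $\lambda_j\le49n$. Each block from Lemma 2.2 satisfies (3.1). We first work in one block, using Section 3 with $\delta=1/2$. Put $\varepsilon'=\varepsilon/5$.

**Step 1: approximate kernel vectors.** Take $k=\lfloor\kappa n\rfloor$, a common set $I_j=I$ of $n-k$ indices, and $n$ distinct spare indices outside $I$. At least $n$ columns remain in the pool. Let $b_j=0$, and let $x_j$ be the coordinate vector at $i_j$, so that $r_j=-\phi_{i_j}$.

Apply Lemma 3.4 to all pairs $e_i$, $I\cup\{i_j\}$. W.o.p. the cost is bounded in terms of $\sigma$, and all the numbers $\|P_jr_j\|$ and $\operatorname{dist}(e_i,V_j)$ are at least $c_0$.

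By Proposition 3.3(a), a constant number $l=l(\sigma,\varepsilon)$ of rounds yields a state with
$$\mathcal C\le\frac{\varepsilon'}{5K},\qquad\|X\|\le K_0, \tag{4.1}$$
where $K_0\ge1$ depends only on $\sigma$. The spare entries still equal one, so $\nu_j=\|x_j\|$ lies in $[1,K_0]$.

Divide $x_j$ and $r_j$ by $\nu_j$. This leaves $\alpha$ unchanged and preserves (4.1). By Lemma 3.2(4) and (5), there is $c_1=c_1(\sigma,\varepsilon)>0$ with
$$\|P_jr_j\|\ge c_1,\qquad\operatorname{dist}(e_i,V_j)\ge c_1\qquad\text{for all }i,j. \tag{4.2}$$

**Step 2: near orthogonality.** The matrix $X^*X-I_n$ has zero diagonal and norm at most $K_0^2$. By (T4), there is $r=r(\sigma,\varepsilon)$ such that some $\lceil n/r\rceil$ of the vectors $x_j$ have a Gram matrix within $\varepsilon'$ of the identity.

Set $\rho=12r$, so that $r$ disjoint blocks are available. Partition $\{1,\dots,n\}$ into $r$ groups of size at most $\lceil n/r\rceil$, one for each block. In each block, keep as many of the selected vectors as its group has elements, and relabel them by that group.

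**Step 3: changing the targets.** Take $\lambda_0=4/c_1^2$, and replace the target $0$ by $\lambda_j^{-1/2}e_j$. The residual becomes
$$r_j^+=r_j+\lambda_j^{-1/2}e_j .$$
The residual matrix changes by at most $c_1/2$ in operator norm. By (4.2), $\|r_j\|$ and $\|R\|$ grow by at most a factor $3/2$, and $\|P_jr_j\|$ shrinks by at most a factor $2$. The new cost is therefore at most $\varepsilon'/K$.

We check the condition on the spare columns. Since $r_j=-\Phi x_j$, we have $P_j\phi_{i_j}=-\nu_jP_jr_j$. Compute the square root of the Gram determinant of $P_jr_j$ and $P_jr_j^+$ in two ways. With $V_j^+=\operatorname{ran}\Phi_{I_j}+\mathbb Kr_j^+$, this gives
$$\operatorname{dist}(\phi_{i_j},V_j^+)=\nu_j\lambda_j^{-1/2}\,\frac{\|P_jr_j\|}{\|P_jr_j^+\|}\,\operatorname{dist}(e_j,V_j)\ge\frac{2c_1}{21\sqrt n}\ge\frac1n .$$

The deficiency is still at least $n^{9/10}$, and the pool still has at least $n/2$ columns. Proposition 3.3(b) thus gives, in each block, $n$-sparse solutions of
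$$\Phi\tilde x_j=\lambda_j^{-1/2}e_j$$
whose matrix is within $\varepsilon'$ of $[x_j]$. Its singular values lie in $[1-2\varepsilon',1+2\varepsilon']$.

**Step 4: assembly.** Solutions from different blocks have disjoint supports. So $\widetilde X=[\tilde x_j]_{j=1}^n$ satisfies
$$\Phi\widetilde X=\Lambda^{-1/2},\qquad(1-\varepsilon)I_n\preceq\widetilde X^*\widetilde X\preceq(1+\varepsilon)I_n .$$
Then $\Psi=\Lambda^{1/2}\widetilde X^*$ is the required dual. The total failure probability is at most $2rn^{-2}\le1/n$. ∎

Taking $\Lambda=\lambda_0I_n$ gives the following counterpart to the existence of tight duals.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, with probability at least $1-1/n$, the frame $\Phi$ has a sparsest dual with frame bounds $(1-\varepsilon)\lambda_0$ and $(1+\varepsilon)\lambda_0$.*

**Remark.** By Example 3, $\varepsilon$ cannot be zero. By Example 2, the constant in Theorem 3.1 must depend on $\sigma$. The constants produced by the proofs are large, and we have not optimized them. The construction uses the decomposition of $\Phi$ into $F$ and $G$, so for unknown $F$ the theorems are existence statements.

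## References

[1] S. Arora, E. Hazan, S. Kale, A fast random sampling algorithm for sparsifying matrices, *APPROX–RANDOM*, 2006.

[2] H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* 34 (2013).

[3] A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* 234 (2023).

[4] I. Dokmanić, R. Gribonval, Concentration of the Frobenius norm of generalized matrix inverses, *SIAM J. Matrix Anal. Appl.* 40 (2019); arXiv:1810.07921.

[5] D. L. Donoho, Y. Tsaig, I. Drori, J.-L. Starck, Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit, *IEEE Trans. Inform. Theory* 58 (2012).

[6] M. Fampa, J. Lee, Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees, arXiv:2611.09719.

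[7] D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory* 57 (2011).

[8] I. Kozyrev, A. Osinsky, Subset selection for matrices in spectral norm, arXiv:2507.20435.

[9] F. Krahmer, G. Kutyniok, J. Lemvig, Sparsity and spectral properties of dual frames, *Linear Algebra Appl.* 439 (2013); arXiv:1204.5062.

[10] L. C. Lau, R. Wang, H. Zhou, Experimental design using interlacing polynomials, arXiv:2410.11390.

[11] S. Li, Y. Liu, T. Mi, Sparse dual frames and dual Gabor functions of minimal time and frequency supports, *J. Fourier Anal. Appl.* 19 (2013).

[12] A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.* 182 (2015).

[13] P. Massey, M. Ruiz, D. Stojanoff, Optimal dual frames and frame completions for majorization, arXiv:1108.4412.

[14] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

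[15] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004).

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
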